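\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title[Stopping the fractional Wick-It\^o integral]{Stopping the fractional Wick-It\^o integral, and backward equations with random horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B^H$ be a fractional Brownian motion with $H>\frac12$ and let $\tau$ be a stopping time. We prove that Wick-It\^o-Skorohod integral processes stopped at $\tau$ all keep mean zero only if $\tau$ is constant, and that $B^H_{t\wedge\tau}$ is a Wick-It\^o process only if $\tau$ is constant. We then take $\tau$ to be the exit time from a bounded interval and $h$ to be continuous with at most linear growth. A fractional backward equation with bounded driver and terminal value $h(\tau,B^H_\tau)$ has no square integrable solution unless $h$ is a Lipschitz function of time alone. For the zero driver, $h$ must be constant.
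\end{abstract}

\maketitle

\section{Introduction}
This paper is about the backward stochastic differential equation (BSDE)
\begin{align}\label{eq:intro}
\begin{cases}
dY_t=-g(t,Y_t,Z_t)\,dt+Z_t\,dB^H_t,\qquad 0\le t\le\tau,\\
Y_\tau=\xi,
\end{cases}
\end{align}
where $B^H$ is a real fractional Brownian motion with Hurst index $H\in(\frac12,1)$, the integral is the fractional Wick-It\^o-Skorohod (fWIS) integral, and the horizon $\tau$ is a stopping time. Haadem \cite{Ha} poses this equation, with terminal values such as $\xi=B^H_\tau$, on the way to an infinite horizon maximum principle. Behind it lies a simpler question: \emph{at which stopping times can an fWIS integral be stopped?} For the It\^o integral, stopping the integral is always the same as switching off the integrand. The Brownian theory of \eqref{eq:intro}, with its application to Dirichlet problems \cite{Pe,DP}, rests on this. A form of optional sampling survives even for anticipating Brownian integrals \cite{PTT}.

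For a deterministic horizon, linear fractional BSDEs first appeared in \cite{BHOS}. Nonlinear equations whose data are functions of the current value of a Wiener integral were solved in \cite{HP,MN,Be}. Bender and Viitasaari \cite{BV} proved that each linear equation with deterministic coefficients is unsolvable for \emph{some} square integrable terminal value, because the quasi-conditional expectation is not defined on all of $L^2$. This does not decide whether a given bounded value such as $B^H_\tau$ is attainable. For random times, the closest work we know is that of Decreusefond and Nualart \cite{DN}. They found a correction term in the optional stopping identity for the Wick exponential of $B^H$ at first passage times, and determined its sign.

We show that the answer to the question is: only at constant times. Theorem \ref{thm:stop} makes no regularity assumption on $\tau$. It implies that, for a non-constant $\tau$ and any driver, \eqref{eq:intro} has no solution of the usual form $Y_t=u(t\wedge\tau,B^H_{t\wedge\tau})$ in which $u$ has bounded derivatives and $u_x$ is bounded away from zero (Theorem \ref{thm:markov}).

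A path dependent solution might still exist. We rule this out for the exit time from a bounded interval, which is the horizon of the Dirichlet problem. For continuous $h$ of at most linear growth, $h(\tau,B^H_\tau)$ can be reached with a driver bounded by $M$ if and only if $h$ is an $M$-Lipschitz function of time alone, in which case $Z=0$ will do (Theorem \ref{thm:exit}). On a finite time interval, linear drivers with sufficiently regular deterministic coefficients also force $h$ to depend on time alone (Corollary \ref{cor:linear}). Example \ref{ex:ruin} relates this to the existence theorem in \cite{Ha}. We do not decide whether path dependent solutions exist for other stopping times, such as one-sided passage times, or for general unbounded Lipschitz drivers.

Background on the fWIS integral can be found in \cite{DHP,BHOZ,Nu}, and on Gaussian measures in \cite{Bo}.

\section{Preliminaries}
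Fix $H\in(\frac12,1)$. We take $B=B^H$ to be the coordinate process on the space $\Omega$ of continuous paths on $[0,\infty)$ that start at $0$, with its completed natural filtration $(\FF_t)$. Put
\[
R(s,t)=\tfrac12\big(s^{2H}+t^{2H}-|s-t|^{2H}\big),\qquad \phi(s,t)=H(2H-1)|s-t|^{2H-2}.
\]
Let $\HH$ be the completion of the step functions on $[0,\infty)$ in the norm
\begin{align}\label{eq:norm}
\|f\|^2=\iint f(s)f(t)\phi(s,t)\,ds\,dt=c_H\int_\RR|\hat f(\zeta)|^2|\zeta|^{1-2H}d\zeta;
\end{align}
see \cite{PT} for the second expression. It shows that $\HH$ is continuously embedded in the tempered distributions and contains $L^2[0,T]$ continuously for each $T$. For an interval $J$, let $\HH_J$ be the closure of the step functions supported in $J$. We write $\HH_t=\HH_{[0,t]}$, and $\Pi_t$ for the orthogonal projection onto $\HH_t$.

For $k\in\HH$, let $B(k)$ be the Wiener integral and set
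\[
\tilde k(s)=\langle k,\one_{[0,s]}\rangle,\qquad \EE(k)=\exp\big(B(k)-\tfrac12\|k\|^2\big).
\]
Then $|\tilde k(t)-\tilde k(s)|\le\|k\||t-s|^H$, and $k\perp\HH_J$ exactly when $\tilde k$ is constant on $J$. The Cameron--Martin formula reads
\[
E[X(B)\EE(k)]=E[X(B+\tilde k)].
\]
We have $E[\EE(k)|\FF_t]=\EE(\Pi_tk)$. The variables $\EE(f)$, with $f$ a step function on $[0,t]$, are total in $L^2(\FF_t)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}[The fWIS integral]
Let $Z$ be a measurable process with $E\int_s^tZ_r^2dr<\infty$. We say that $\int_s^tZ_r\,dB_r$ exists and equals $I\in L^2(\Omega)$ if
\begin{align}\label{eq:dual}
E[FI]=E\langle DF,Z\one_{[s,t]}\rangle\qquad\text{for all }F\in\mathbb D^{1,2},
\end{align}
where $D$ is the Malliavin derivative.
\end{definition}

This is the divergence operator. It is closed, so it extends the $L^2$ limits of Wick-Riemann sums used in \cite{DHP,Ha}. No differentiability of $Z$ is required. If $F=\varphi(B(k_1),\dots,B(k_n))$ and the $\tilde k_j$ are locally Lipschitz, the right side of \eqref{eq:dual} is $E\int_s^tZ_rD^\phi_rF\,dr$, where $D_r^\phi F=\sum_j\partial_j\varphi\,\tilde k_j'(r)$. We call $F$ \emph{cylindrical} if the $k_j$ are step functions and $\varphi$ is smooth and bounded with bounded derivatives. Cylindrical variables are dense in $\mathbb D^{1,2}$.

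\begin{definition}[Wick-It\^o process]
A process $X$ is a Wick-It\^o process if $X_0$ is constant and, for each $t$, almost surely
\[
X_t=X_0+\int_0^t\alpha_s\,ds+\int_0^tZ_s\,dB_s,
\]
where $\alpha,Z$ are progressively measurable and $E\int_0^t(\alpha_s^2+Z_s^2)ds<\infty$.
\end{definition}

We need two standard facts about $\HH$. The second is the uniqueness property of Riesz potentials, which goes back to \cite{Ri}.

\begin{lemma}\label{lem:paths}
Let $v$ have bounded variation and compact support in $[0,\infty)$. There is $k\in\HH$ with $\tilde k(s)=\int_0^sv$. If $v(s)=\eps^{-1}v_0((s-r)/\eps)$, then $\|k\|\le C(v_0)\eps^{-H}$. In particular
\begin{align}\label{eq:lnd}
\operatorname{Var}(B_{s+\eps}|\FF_s)\ge c\,\eps^{2H}\qquad\text{for all }s\ge0,\ \eps>0.
\end{align}
\end{lemma}
\begin{proof}
Since $|\hat v(\zeta)|\le C/(1+|\zeta|)$, the number $A^2=\int|\hat v|^2|\zeta|^{2H-1}d\zeta$ is finite. By \eqref{eq:norm}, $|\int fv|\le CA\|f\|$ for step functions $f$. So this functional is represented by some $k$ with $\|k\|\le CA$, and scaling gives the bound. For $v=\eps^{-1}\one_{[s,s+\eps]}$, the variable $B(k)$ is independent of $\FF_s$ and $E[B(k)B_{s+\eps}]=1$. Hence the conditional variance is at least $\|k\|^{-2}$.
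\end{proof}

\begin{lemma}\label{lem:riesz}
Let $J,K\subset[0,\infty)$ be compact intervals with non-empty, disjoint interiors. If $e\in\HH_K$ is orthogonal to $\HH_J$, then $e=0$.
\end{lemma}
\begin{proof}
The distribution $e$ is supported in $K$, so its action $U(s)$ on $\phi(s,\cdot)$ is real analytic in $s\in\RR\setminus K$. Approximating $e$ by step functions gives $\langle e,f\rangle=\int fU$ for step functions $f$ supported in the interior of $J$. Thus $U$ vanishes there, and hence on a half-line. For large $|s|$,
\[
|s-r|^{2H-2}=|s|^{2H-2}\sum_{n\ge0}\binom{2H-2}{n}(-r/s)^n,
\]
and none of the binomial coefficients is zero. So all moments of the compactly supported distribution $e$ vanish, and $e=0$.
\end{proof}

We also use Ylvisaker's theorem \cite{Yl}; see also \cite[Chapter 1]{AW}. It states that a continuous Gaussian process on a compact interval, with any mean and with positive variance at every point, almost surely has no local extremum at a prescribed level. Our last tool is an inequality of Bernstein type.

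\begin{lemma}\label{lem:bernstein}
Let $\varphi$ be holomorphic in $|z|<\rho$, with $|\varphi|\le e^K$ there for some $K\ge1$, and $|\varphi|\le1$ on $(-\rho,\rho)$. Then $|\varphi'(0)|\le2eK/\rho$.
\end{lemma}
\begin{proof}
In either half-disc, the harmonic measure of the arc seen from $z$ is $\frac2\pi|\arg\frac{\rho+z}{\rho-z}|\le2|z|/\rho$. The two-constants theorem gives $|\varphi(z)|\le e^{2K|z|/\rho}$. Apply Cauchy's estimate on the circle $|z|=\rho/(2K)$.
\end{proof}

\section{Stopping the fractional Wick-It\^o-Skorohod integral}
For $s\ge0$ and $k\in\HH_s$, the adapted integrand $\EE(k)\one_{(s,\infty)}$ has the continuous integral process
\begin{align}\label{eq:elem}
N_t=\EE(k)\big(B_{t\vee s}-B_s-\tilde k(t\vee s)+\tilde k(s)\big).
\end{align}
We call such processes \emph{elementary integrals}.

\begin{theorem}[Only constant times can be used for stopping]\label{thm:stop}
For a stopping time $\tau$ with values in $[0,\infty]$, the following are equivalent.
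\begin{enumerate}
\item[(a)] $\tau$ is almost surely constant.
\item[(b)] $B_{t\wedge\tau}$ is a Wick-It\^o process.
\item[(c)] $I_t=\int_0^t\one_{\{s<\tau\}}dB_s$ exists for every $t$, and has a continuous version with $E\sup_{t\le T}I_t^2<\infty$ for every $T<\infty$.
\item[(d)] $E[N_{t\wedge\tau}]=0$ for every elementary integral $N$ and every $t$.
\end{enumerate}
\end{theorem}

Clearly (a) implies (b). The next three subsections close the cycle.

\subsection{Identifying the integrand}
\begin{proof}[Proof that (b) implies (c)]
Let $B_{t\wedge\tau}=\int_0^t\alpha_sds+\int_0^tZ_sdB_s$, and let $t$ be a Lebesgue point of $s\mapsto(\alpha_s,Z_s)\in L^2(\Omega)^2$. Let $F=\EE(f)$ with $f$ a step function on $[0,t]$. Take $k$ from Lemma \ref{lem:paths} with $\tilde k'=\eps^{-1}\one_{[t,t+\eps]}$. Testing against $FB(k)$ gives
\begin{align*}
E\big[FB(k)(B_{(t+\eps)\wedge\tau}-B_{t\wedge\tau})\big]
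&=\frac1\eps\int_t^{t+\eps}E[FZ_s]\,ds\\
&\quad+\int_t^{t+\eps}E\big[FB(k)(\alpha_s+\tilde f'(s)Z_s)\big]ds.
\end{align*}
The last term is $O(\eps^{1-H})$, so the right side tends to $E[FZ_t]$ as $\eps\to0$.

On the left, replace the increment by $\one_{\{t<\tau\}}(B_{t+\eps}-B_t)$. The difference vanishes outside $\{t<\tau<t+\eps\}$ and is $O(\eps^H)$ in $L^4$. By H\"older's inequality the error is $O(P(t<\tau<t+\eps)^{1/4})$, which tends to $0$. Since $k\perp\HH_t$, we have $E[B(k)(B_{t+\eps}-B_t)|\FF_t]=1$. So the left side tends to $E[F\one_{\{t<\tau\}}]$.

Hence $Z_t=\one_{\{t<\tau\}}$ almost everywhere, and $I_t=B_{t\wedge\tau}-\int_0^t\alpha_sds$ satisfies (c).
\end{proof}

\subsection{A continuous correction term vanishes}
The next argument exploits the fact that an indicator equals its square. It is modelled on Kruzhkov's doubling of variables for conservation laws \cite{Kr}.

\begin{proof}[Proof that (c) implies (d)]
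It is enough to prove that $I_t=B_{t\wedge\tau}$, because (d) is then \eqref{eq:dual} with $F=\EE(k)$. Replacing $\tau$ by $\tau\wedge T$, we may assume $\tau\le T$. Put
\[
\chi_r=\one_{\{r<\tau\}},\qquad Q_t=B_{t\wedge\tau}-I_t.
\]

Let $(e_j)$ be an orthonormal basis of $\HH$ consisting of step functions. For $n\ge2$, put $\mathbf b=(B(e_j))_{j\le n}$ and $\rho=1-1/n$, and consider the Mehler kernel
\[
m(x,y)=(1-\rho^2)^{-n/2}\exp\Big(\frac{|y|^2}2-\frac{|y-\rho x|^2}{2(1-\rho^2)}\Big).
\]
Define $P_nX=E[m(x,\mathbf b)X]\big|_{x=\mathbf b}$. This is conditioning on $\mathbf b$ followed by an Ornstein--Uhlenbeck operator. The $P_n$ are Markov contractions that converge strongly to the identity on $L^2(\Omega)$, and therefore on $L^2(\Omega;C[0,T])$. By martingale convergence, $B^{(n)}=\sum_{j\le n}B(e_j)\tilde e_j$ tends to $B$ in the latter space.

Let $p_r=P_n\chi_r$. For fixed $n$, both $p_r$ and its gradient in $\mathbf b$ are uniformly bounded and right continuous in $r$. We have $\partial_{x_j}m=\rho(y_jm-\partial_{y_j}m)$. Combining this with \eqref{eq:dual} for $F=m(x,\mathbf b)$, we get
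\[
Q^n_t:=\int_0^tD_r^\phi p_r\,dr=\rho\,P_n\big(B^{(n)}_{t\wedge\tau}-I_t\big).
\]
Hence $Q^n\to Q$ in $L^2(\Omega;C[0,T])$.

Let $\pi_n$ be the random probability measure on $[0,T]$ with $\pi_n((r,T])=p_r$. Then
\begin{align}\label{eq:pin}
E\int|s-\tau|\,\pi_n(ds)=E\int_0^T|p_r-\chi_r|\,dr\longrightarrow0.
\end{align}
For a cylindrical $F$ and a partition $(r_i)$ of $[0,t]$, $t\le T$, formula \eqref{eq:dual} gives
\[
E\Big[F\sum_ip_{r_{i+1}}(I_{r_{i+1}}-I_{r_i})\Big]
=E\sum_i\int_{r_i}^{r_{i+1}}\chi_r\big(p_{r_{i+1}}D_r^\phi F+FD_r^\phi p_{r_{i+1}}\big)dr.
\]
The sum on the left is bounded by $\sup|I|$, and it tends to $\int I_{t\wedge s}\pi_n(ds)$ as the mesh goes to zero. Therefore
\[
E\Big[F\int I_{t\wedge s}\,\pi_n(ds)\Big]=E\int_0^t\chi_rp_rD_r^\phi F\,dr+E[FQ^n_{t\wedge\tau}].
\]
Let $n\to\infty$, using \eqref{eq:pin}, the continuity of $I$ and $\chi^2=\chi$. We obtain
\[
E[FI_{t\wedge\tau}]=E[FI_t]+E[FQ_{t\wedge\tau}].
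\]
By continuity, almost surely $I_{t\wedge\tau}-I_t=Q_{t\wedge\tau}$ for all $t\le T$. For $t\le\tau$ this says $Q_t=0$. For $t>\tau$ it then says $I_t=I_\tau=B_\tau$.
\end{proof}

\subsection{Optional stopping}
\begin{proof}[Proof that (d) implies (a)]
For $s\le t$ and $k\in\HH$, put
\[
\Lambda_{s,t}(k)=E\Big[\EE(k)\big\{(B-\tilde k)(t\wedge\tau)-(B-\tilde k)(s\wedge\tau)\big\}\Big].
\]
This is additive over adjacent intervals, and (d) says that it vanishes for $k\in\HH_s$.

\textit{Step 1: $\Lambda_{s,t}(k)=0$ for all $k\in\HH$.} Conditioning on $\FF_t$ shows that $\Lambda_{s,t}(k)=\Lambda_{s,t}(\Pi_tk)$. The map $\EE:\HH\to L^2$ is Lipschitz on bounded sets, and $\sup_{s\le r\le t}|B_r-B_s|$ has $L^2$ norm $C(t-s)^H$. So for $k,l$ in a bounded set,
\[
|\Lambda_{s,t}(k)-\Lambda_{s,t}(l)|\le C(t-s)^H\|k-l\|.
\]
Divide $[s,t]$ into $n$ equal parts by points $r_i$. Then
\begin{align*}
|\Lambda_{s,t}(k)|&\le\sum_i\big|\Lambda_{r_i,r_{i+1}}(\Pi_{r_{i+1}}k)-\Lambda_{r_i,r_{i+1}}(\Pi_{r_i}k)\big|\\
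&\le Cn^{-H}\sum_i\|(\Pi_{r_{i+1}}-\Pi_{r_i})k\|\le Cn^{\frac12-H}\|k\|,
\end{align*}
because the vectors in the last sum are orthogonal. Let $n\to\infty$.

\textit{Step 2: stopping a Wick exponential.} Let $0<s<t$ and $k\in\HH$, and let $f$ be a step function on $[s,t]$. Put $k_r=k+f\one_{[0,r]}$ and $X_r=\EE(k_r)$. Take a partition $(r_i)$ of $[s,t]$ such that $f$ has a constant value $f_i$ on $(r_i,r_{i+1})$. For $r\in[r_i,r_{i+1}]$,
\[
X_r=X_{r_i}\exp\Big(f_i\big\{(B-\tilde k_{r_i})(r)-(B-\tilde k_{r_i})(r_i)\big\}-\tfrac12f_i^2(r-r_i)^{2H}\Big).
\]
Since $|e^x-1-x|\le x^2e^{|x|}$ and $\sup_{[0,t]}|B|$ has all exponential moments,
\[
E[X_{r_{i+1}\wedge\tau}-X_{r_i\wedge\tau}]=f_i\Lambda_{r_i,r_{i+1}}(k_{r_i})+O\big((r_{i+1}-r_i)^{2H}\big),
\]
uniformly in the partition. Sum over $i$, use Step 1 and refine the partition. As $2H>1$, we get $E[X_{t\wedge\tau}]=E[X_{s\wedge\tau}]=E[\EE(k)]=1$.

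\textit{Step 3: positivity.} Since $X>0$, Step 2 gives
\[
E[\EE(k)\one_{\{\tau\le s\}}]+E[\EE(k+f)\one_{\{\tau\ge t\}}]\le1.
\]
Replace $k$ by $k-f$ and use $\{\tau\le s\}\in\FF_s$. This yields
\[
E[\EE(\Pi_sk-\Pi_sf)\one_{\{\tau\le s\}}]\le E[\EE(k)\one_{\{\tau<t\}}].
\]
By Lemma \ref{lem:riesz}, the vectors $\Pi_sf$ are dense in $\HH_s$. Therefore
\[
E[\EE(l)\one_{\{\tau\le s\}}]\le E[\EE(k)\one_{\{\tau<t\}}]\qquad\text{for all }k,l\in\HH.
\]
Letting $t\downarrow s$, we see that $E[\EE(k)\one_{\{\tau\le s\}}]$ does not depend on $k$. So $\one_{\{\tau\le s\}}$ is almost surely constant for every $s>0$, which proves (a).
\end{proof}

\section{Fractional BSDEs with random horizon}
Let $\tau$ be an almost surely finite stopping time and let $\xi\in L^2(\FF_\tau)$. We write $g_s=g(s,\omega,Y_s,Z_s)$.

\begin{definition}[Solution]\label{def:sol}
A pair $(Y,Z)$ solves \eqref{eq:intro} if
\begin{enumerate}
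\item $Y$ is the Wick-It\^o process $Y_t=Y_0-\int_0^{t\wedge\tau}g_s\,ds+\int_0^tZ_s\,dB_s$,
\item for each $t$, almost surely $Y_t=\xi$ on $\{\tau\le t\}$ and $Z_t=0$ on $\{\tau<t\}$,
\item $\liminf_{t\to\infty}E[Y_t^2\one_{\{t<\tau\}}]=0$.
\end{enumerate}
\end{definition}

Condition (2) is as in \cite{Ha}. Condition (3) is automatic for bounded $\tau$. In general it follows from $E\int_0^\tau Y_t^2dt<\infty$, and so from any such bound with an increasing exponential weight.

\subsection{Markovian solutions}
\begin{theorem}[General stopping times]\label{thm:markov}
Let $u\in C^{1,2}([0,\infty)\times\RR)$, and suppose that $u_t$, $u_x$, $u_{xx}$ and $1/u_x$ are bounded on each strip $[0,T]\times\RR$. If $Y_t=u(t\wedge\tau,B_{t\wedge\tau})$ is a Wick-It\^o process, then $\tau$ is almost surely constant. In particular, for non-constant $\tau$ such a process does not solve \eqref{eq:intro} for any driver.
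\end{theorem}
\begin{proof}
Let $dY=\alpha\,dt+Z\,dB$ and $v=1/u_x$. For a partition $(t_i)$ of $[0,t]$, put $v_i=v(t_i,B_{t_i})$. For cylindrical $F$,
\[
E\Big[F\sum_iv_i(Y_{t_{i+1}}-Y_{t_i})\Big]
=E\sum_i\int_{t_i}^{t_{i+1}}\big(Fv_i\alpha_s+v_iZ_sD^\phi_sF+FZ_sD_s^\phi v_i\big)ds.
\]
Refine the partition. By Taylor's formula and $2H>1$, the sum on the left tends in $L^1$ to $B_{t\wedge\tau}+\int_0^{t\wedge\tau}(vu_t)(s,B_s)ds$. On the right, $D_s^\phi v_i=v_x(t_i,B_{t_i})\partial_sR(s,t_i)$ tends boundedly to $Hs^{2H-1}v_x(s,B_s)$. The limiting identity says that $vZ$ has an fWIS integral and that
\[
B_{t\wedge\tau}=\int_0^t\big(v\alpha_s+Hs^{2H-1}v_xZ_s-vu_t\one_{\{s<\tau\}}\big)ds+\int_0^tvZ_s\,dB_s,
\]
with all functions evaluated at $(s,B_s)$. Now apply Theorem \ref{thm:stop}.
\end{proof}

\subsection{Exit times}
For the rest of this section, let $a<0<b$ be finite, let $0<T\le\infty$, and for $\omega\in\Omega$ put
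\[
\tau(\omega)=T\wedge\inf\{s:\omega_s\notin(a,b)\}.
\]
We write $\tau=\tau(B)$. The boundary on which data are given is
\[
\Gamma=\big((0,T)\times\{a,b\}\big)\cup\big(\{T\}\times[a,b]\big),
\]
where the second part is omitted if $T=\infty$. Let $h:\Gamma\to\RR$ be continuous with $|h(s,x)|\le C(1+s)$, and let $\xi=h(\tau,B_\tau)$.

\begin{theorem}[Attainable boundary values]\label{thm:exit}
For these $\tau$ and $\xi$, and for $M\ge0$, the following are equivalent.
\begin{enumerate}
\item[(a)] For some driver, \eqref{eq:intro} has a solution along which $|g_s|\le M$.
\item[(b)] There is an $M$-Lipschitz function $h_0$ with $h(s,x)=h_0(s)$ on $\Gamma$.
\end{enumerate}
In particular, the equation with $g=0$ is solvable if and only if $h$ is constant.
\end{theorem}

The idea is to weight the paths so that, before time $t$, they come very close to both barriers at a few prescribed times. The values of $B$ at those times are then almost deterministic, so a further exponential tilt in these values hardly changes the mean of $Y_t$. But through the memory of $B$, the equation converts that tilt into an essentially arbitrary drift after $t$.

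We prepare the proof with two lemmas. Fix $t\in(0,T)$ and a compact interval $J\subset(0,t)$ of positive length. Let $\DD$ be the set of continuous functions on $[0,\infty)$ that vanish on $[0,t]$. Put
\begin{align*}
\beta&=B-E[B\,|\,B_r,\ r\in J],\\
\Xi^\pm(\omega)&=\one_{\{t<\tau(\omega)<\infty\}}\big\{h(\tau(\omega),\omega_{\tau(\omega)})\pm M(\tau(\omega)-t)\big\}.
\end{align*}
Conditional expectations of paths are taken in $C[0,S]$ for each $S$, so $\beta$ is a continuous centered Gaussian process. Call a process $X$ \emph{admissible} if $X-B$ is an $\FF_t$-measurable random element of $\Omega$. For instance, $\beta+\delta$ is admissible for $\delta\in\DD$.

\begin{lemma}\label{lem:cont}
There are $\theta<1$ and $C$ such that, for every admissible $X$ and $n\in\mathbb N$,
\begin{align}\label{eq:tail}
P(\tau(X)>t+n\,|\,\FF_t)\le\theta^n,\qquad E[\Xi^\pm(X)^2\,|\,\FF_t]\le C\one_{\{\tau(X)>t\}}.
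\end{align}
Suppose that admissible processes $X^n$ converge locally uniformly in probability to an admissible Gaussian process $X$ whose mean vanishes on $[0,t]$. Then $\Xi^\pm(X^n)\to\Xi^\pm(X)$ in $L^1$.
\end{lemma}
\begin{proof}
By \eqref{eq:lnd}, $P(a<X_{s+1}<b\,|\,\FF_s)\le\theta<1$ for $s\ge t$. This and the growth bound on $h$ give \eqref{eq:tail}.

For the limit process, $X_s$ has positive variance when $s>t$, again by \eqref{eq:lnd}. At times $s\le t$ where the variance is zero, $X_s=0$. So, by Ylvisaker's theorem, almost surely $X$ has no local extremum at the level $a$ or $b$. Also $X_t\notin\{a,b\}$ and $\tau(X)<\infty$ almost surely. The functionals $\Xi^\pm$ are continuous at such paths, and \eqref{eq:tail} gives uniform integrability.
\end{proof}

\begin{lemma}[Pinning]\label{lem:pin}
Let $G\in L^2(\FF_t)$ vanish on $\{\tau\le t\}$, and let $\delta_*\in\DD$. Suppose that
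\begin{align}\label{eq:hyp}
E[\Xi^-(B+\tilde k+\delta_*)]\le E[G\,\EE(k)]\le E[\Xi^+(B+\tilde k+\delta_*)]
\end{align}
for every $k\in\HH$ such that $\tilde k$ is constant on $[t,\infty)$. Then
\begin{align}\label{eq:key}
E[\Xi^-(\beta+\delta)]\le E[\Xi^+(\beta+\delta')]\qquad\text{for all }\delta,\delta'\in\DD.
\end{align}
\end{lemma}
\begin{proof}
Since $H>\frac12$, we have $H/(1-H)>2H$. So we can choose $\gamma\in(0,H)$ and $q$ with
\begin{align}\label{eq:q}
2H<q<\min\Big\{2,\frac{\gamma}{1-\gamma}\Big\}.
\end{align}
Fix distinct points $r_1,\dots,r_m\in J$. Let $\eps<1$ be so small that the intervals $[r_j-2\eps,r_j+2\eps]$ are disjoint and lie in $(0,t)$, and put $\lambda=\eps^{-q}$. Constants below do not depend on $\eps$.

\textit{Step 1: the test elements.} Let $\mathcal P$ consist of the $3m$ points $r_j$ and $r_j\pm\eps$. Put $y_{r_j}=b$ and $y_{r_j\pm\eps}=a$, and define a train of spikes
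\[
\psi(s)=\sum_{r\in\mathcal P}y_r\big(1-2|s-r|/\eps\big)^+.
\]
By Lemma \ref{lem:paths}, $\psi=\tilde\ell$ for some $\ell$ with $\|\ell\|\le C\eps^{-H}$. For $w\in\mathbb C^m$, define the step function $f_w$ by
\[
B(f_w)=\sum_{j=1}^m\big((2\lambda+w_j)B_{r_j}-\lambda B_{r_j-\eps}-\lambda B_{r_j+\eps}\big),
\]
and consider the entire function
\[
L(w)=E\big[G(B+\psi)\,e^{B(f_w)}\big].
\]

Let $w$ be real. The function $\tilde f_w'$ has bounded variation on $[0,t]$, so Lemma \ref{lem:paths} gives $k\in\HH$ with $\tilde k=\psi+\tilde f_w(\cdot\wedge t)$. Put
\[
\delta^\eps_w=\delta_*+\tilde f_w(\cdot\wedge t)-\tilde f_w\in\DD.
\]
Then $\tilde k+\delta_*=\psi+\delta_w^\eps+\tilde f_w$, and $\tilde k=\psi+\tilde f_w$ on $[0,t]$. Insert this $k$ in \eqref{eq:hyp}, apply the Cameron--Martin formula to the shift $\tilde f_w$, and multiply by $e^{\|f_w\|^2/2}$. We get
\begin{align}\label{eq:sandwich}
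L^-(w)\le L(w)\le L^+(w),\qquad L^\pm(w)=E\big[\Xi^\pm(B+\psi+\delta_w^\eps)\,e^{B(f_w)}\big].
\end{align}

The second derivative of $r\mapsto R(s\wedge t,r)-R(s,r)$ is bounded near $J$, uniformly in $s$. The part of $\delta^\eps_w$ that carries the factor $\lambda$ is a sum of second differences of this function, so it is $O(\eps^{2-q})$. Thus $\delta_w^\eps$ converges uniformly to
\[
\delta_w(s)=\delta_*(s)+\sum_jw_j\big(R(s\wedge t,r_j)-R(s,r_j)\big).
\]

\textit{Step 2: after normalization, $L$ is almost constant.} Let $\varrho$ be the density of $V=(B_r)_{r\in\mathcal P}$. Let $\Phi_\eps$ and $\Phi_\eps^\pm$ be the functions $L$ and $L^\pm$ multiplied by $2^m\lambda^{3m}/\varrho(0)$. The event $\{\tau(B+\psi)>t\}$ forces $V$ into the orthant
\[
O=\{x\in\RR^{\mathcal P}:x_{r_j}<0,\ x_{r_j\pm\eps}>0\text{ for all }j\}.
\]
If $V\in O$ and all $|w_j|\le\lambda$, then $\operatorname{Re}B(f_w)\le-\lambda\sum_{r\in\mathcal P}|B_r|$. So on this polydisc
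\[
|L(w)|\le E[|G|\,\EE(\ell)]\le\|G\|_{L^2}\,e^{\|\ell\|^2/2}.
\]
Hadamard's determinant inequality gives $\varrho(0)\ge c$. Hence $|\Phi_\eps|\le\exp(C\eps^{-2H})$ on the polydisc. At its real points, \eqref{eq:sandwich}, \eqref{eq:tail} and $\varrho\le\varrho(0)$ give the much better bound
\[
|\Phi_\eps(w)|\le C\lambda^{3m}\int_Oe^{-\lambda\sum_r|x_r|}dx=C.
\]
Apply Lemma \ref{lem:bernstein} in each variable, on discs of radius $\lambda/2$. It gives $|\nabla\Phi_\eps(w)|\le C\eps^{q-2H}$ for real $w$ with all $|w_j|\le\lambda/2$. By \eqref{eq:q},
\begin{align}\label{eq:flat}
\Phi_\eps(w)-\Phi_\eps(w')\longrightarrow0\qquad\text{as }\eps\to0,\text{ for all }w,w'\in\RR^m.
\end{align}

\textit{Step 3: conditioning on $V$.} Fix $w\in\RR^m$. Let $U$ be the vector with components
\[
B_{r_j},\qquad\eps^{-H}(B_{r_j}-B_{r_j-\eps}),\qquad\eps^{-H}(B_{r_j+\eps}-B_{r_j}),\qquad j\le m.
\]
Its covariance matrix $\Sigma_\eps$ converges to an invertible block diagonal matrix. Indeed, $(B_{r_j})_j$ is non-degenerate, the two increments at $r_j$ have variance one and correlation $2^{2H-1}-1\in(0,1)$, and all remaining covariances are $O(\eps^{1-H})$.

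Fix $x\in O$. The condition $V=x/\lambda$ reads $U=z$, where $|z|\le C|x|\eps^{q-H}\to0$. Hence $\varrho(x/\lambda)/\varrho(0)\to1$. The conditional law of $B$ is the law of the admissible process
\[
\beta^{\eps,x}_s=B_s+E[B_sU]^{\top}\Sigma_\eps^{-1}(z-U).
\]
Therefore
\begin{align}\label{eq:Phi}
\Phi^\pm_\eps(w)=2^m\int_O&\exp\Big(\sum_j\big((2+w_j/\lambda)x_{r_j}-x_{r_j-\eps}-x_{r_j+\eps}\big)\Big)\\
&\times\frac{\varrho(x/\lambda)}{\varrho(0)}\,E\big[\Xi^\pm(\beta^{\eps,x}+\psi+\delta^\eps_w)\big]\,dx.\notag
\end{align}

The vector $U$ is bounded in $L^2$, and the increment components of $E[B_sU]$ are $O(\eps^{1-H})$ locally uniformly in $s$. So, locally uniformly in probability,
\[
\beta^{\eps,x}\longrightarrow\beta^m:=B-E[B\,|\,B_{r_1},\dots,B_{r_m}].
\]
Since $R$ is continuously differentiable, $\beta^{\eps,x}-B$ is Lipschitz on $[0,t]$ with constant $C\eps^{-H}|z-U|$. This constant is $o(\eps^{-1})$ in probability.

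\textit{Step 4: the spikes cause no exit.} Let $\Theta$ be the $\gamma$-H\"older constant of $B$ on $[0,t]$. With probability tending to one, for all $j$ and all $|v|\le\eps/2$,
\begin{align*}
(\beta^{\eps,x}+\psi)(r_j+v)&\le b-|x_{r_j}|\eps^q+\Theta|v|^\gamma-b|v|/\eps\\
&\le b-|x_{r_j}|\eps^q+\Theta(\Theta\eps/b)^{\gamma/(1-\gamma)}<b.
\end{align*}
In the first line, half of the slope of the spike absorbs the Lipschitz part of $\beta^{\eps,x}$. The last inequality uses \eqref{eq:q}. In the same way, the path stays above $a$ on the spikes at $r_j\pm\eps$.

Since $\beta^m_{r_j}=0$, the supremum of $|\beta^{\eps,x}|$ over the support of $\psi$ tends to $0$ in probability. So, with probability tending to one, both $\beta^{\eps,x}+\psi$ and $\beta^{\eps,x}$ stay in $(a,b)$ on that support. On this event, removing $\psi$ does not change the value of $\Xi^\pm$ in \eqref{eq:Phi}. Lemma \ref{lem:cont} now shows that the expectation in \eqref{eq:Phi} tends to $E[\Xi^\pm(\beta^m+\delta_w)]$.

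For small $\eps$ the integrand in \eqref{eq:Phi} is dominated by $Ce^{-\sum_r|x_r|}$, and the limiting exponential has integral $2^{-m}$ over $O$. Hence $\Phi_\eps^\pm(w)\to E[\Xi^\pm(\beta^m+\delta_w)]$. Together with \eqref{eq:sandwich} and \eqref{eq:flat}, this gives
\begin{align}\label{eq:finite}
E[\Xi^-(\beta^m+\delta_w)]\le E[\Xi^+(\beta^m+\delta_{w'})]\qquad\text{for all }w,w'\in\RR^m.
\end{align}

\textit{Step 5: arbitrary drifts.} Let $(r_j)$ be a dense sequence in $J$. By martingale convergence, $\beta^m\to\beta$ locally uniformly. By Lemma \ref{lem:cont}, \eqref{eq:finite} holds with $\beta$ in place of $\beta^m$, for all finitely supported $w,w'$.

By the same lemma, it remains to show that the functions $\delta_w-\delta_*$ are dense in $\DD$ for locally uniform convergence. Suppose that a finite signed measure $\nu$ on $(t,S]$ annihilates all of them. Put $e(s)=\nu([s,S])\one_{(t,S]}(s)$. Then
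\[
\tilde e(r)=\int\big(R(s,r)-R(t,r)\big)\nu(ds)=0\qquad\text{for }r\in J.
\]
Lemma \ref{lem:riesz} gives $e=0$, so $\nu=0$. Density follows from the Hahn--Banach theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exit}]
If (b) holds, take $Y_s=h_0(s\wedge\tau)$, $Z=0$ and $g=-h_0'$. Condition (3) of Definition \ref{def:sol} follows from \eqref{eq:tail}.

Assume (a), and fix $t$ and $J$ as above. We test the equation against Cameron--Martin paths stopped at $t$, as in the description of the quasi-conditional expectation in \cite{BV}. If $\tilde k$ is constant on $[t,\infty)$, then $k\perp\HH_{[t,S]}$, and \eqref{eq:dual} gives
\[
E\Big[\EE(k)\Big(Y_S-Y_t+\int_{t\wedge\tau}^{S\wedge\tau}g_s\,ds\Big)\Big]=0.
\]
The inner bracket vanishes on $\{\tau\le t\}$. Let $S\to\infty$ along a sequence given by condition (3), using \eqref{eq:tail}. Then
\[
E[Y_t\one_{\{t<\tau\}}\EE(k)]=E\Big[\one_{\{t<\tau\}}\Big(\xi+\int_t^\tau g_s\,ds\Big)\EE(k)\Big].
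\]
This implies \eqref{eq:hyp} with $G=Y_t\one_{\{t<\tau\}}$ and $\delta_*=0$. So \eqref{eq:key} holds for every $t$ and $J$, and we deduce (b) from this alone.

Let $A_t=\{\tau(\beta)>t\}$. It has positive probability, because a centered Gaussian measure on $C[0,t]$ charges every ball around $0$. All passages to the limit below are justified by \eqref{eq:tail}.

\textit{The two barriers.} Take the drifts $n(\cdot-t)^+$ and $-n(\cdot-t)^+$ and let $n\to\infty$. On $A_t$ the exit time tends to $t$, and the exit point is eventually $b$ for the first drift and $a$ for the second. Using the two drifts in \eqref{eq:key} in both orders gives
\[
h(t,a)=h(t,b)=:h_0(t).
\]
Using such a drift on only one side of \eqref{eq:key} gives, for $X=\beta+\delta$ with any $\delta\in\DD$,
\begin{align}\label{eq:mean}
\big|E\big[\one_{A_t}\{h(\tau(X),X_{\tau(X)})-h_0(t)\}\big]\big|\le M\,E\big[\one_{A_t}(\tau(X)-t)\big].
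\end{align}

\textit{The Lipschitz bound.} Let $v(r)$ be either of the functions $\pm h_0(r)-Mr$. For $t<s<T$, take $\delta=n(\cdot-s)^+$ in \eqref{eq:mean} and let $n\to\infty$. Then
\begin{align}\label{eq:super}
E\big[\one_{A_t}\{v(\tau(\beta)\wedge s)-v(t)\}\big]\le0.
\end{align}
Suppose $v(t_0)<v(s)$ for some $0<t_0<s<T$. Let $t$ be the last point at which $v$ attains its minimum over $[t_0,s]$. Then $t<s$ and $v>v(t)$ on $(t,s]$, which contradicts \eqref{eq:super}. So both functions $v$ are non-increasing, which means that $h_0$ is $M$-Lipschitz on $(0,T)$. This finishes the proof if $T=\infty$.

\textit{The final time.} Let $T<\infty$. By continuity, $h(T,a)=h(T,b)=h_0(T)$. Put
\[
\varphi=(h(T,\cdot)-h_0(T))\one_{[a,b]}.
\]
Keep $J$ fixed, take $\delta(s)=y(s-t)^+/(T-t)$ with $y\in\RR$, and let $t\uparrow T$. Up to a null set, $A_t$ decreases to $A=\{a<\beta<b\text{ on }[0,T]\}$, and $P(A)>0$. On $A$, if $\beta_T+y\in(a,b)$, then for $t$ close to $T$ the path $X$ stays in $(a,b)$ up to time $T$. Otherwise it reaches a barrier in $(t,T]$. So \eqref{eq:mean} becomes
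\[
E[\one_A\,\varphi(\beta_T+y)]=0\qquad\text{for all }y\in\RR.
\]
Thus the convolution of $\varphi$ with a non-zero measure of compact support vanishes. Both Fourier transforms are entire, so $\varphi=0$.
\end{proof}

\begin{remark}
One could read the stochastic term in Definition \ref{def:sol} as a right continuous version of $\int_0^\cdot Z\,dB$ evaluated at $t\wedge\tau$. For exit times, and $Z$ vanishing after $\tau$, this gives the same solutions. To see this, let $t<T$ and
\[
W=\max_{r\le t}\big|B_r-\tfrac{a+b}2\big|-\tfrac{b-a}2.
\]
Then $W\in\mathbb D^{1,2}$, and $\{W>0\}=\{\tau\le t\}$ almost surely by Ylvisaker's theorem. Let $\vartheta\in C^1_b(\RR)$ have zero set $(-\infty,0]$, and let $F$ be cylindrical. The derivative of $F\vartheta(W)$ vanishes on $\{W\le0\}$, while $Z\one_{[t,S]}$ vanishes on $\{W>0\}$. By \eqref{eq:dual}, $\int_t^SZ\,dB=0$ on $\{\tau\le t\}$. So the integral process is constant after $\tau$.
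\end{remark}

\subsection{Linear equations}
\begin{corollary}\label{cor:linear}
Let $\tau$ and $\xi$ be as in Theorem \ref{thm:exit}, with $T<\infty$. Let
\[
g_s=\mu(s)Y_s+\kappa(s)Z_s+g^0_s,
\]
where $\mu$ is continuous on $[0,T]$, $\kappa$ has bounded variation on $[0,T]$, both are deterministic, and $g^0$ is bounded and progressively measurable. If \eqref{eq:intro} has a solution, then $h$ is a Lipschitz function of time alone.
\end{corollary}
\begin{proof}
Put $\iota(s)=\exp\int_0^s\mu$. Given $t$, Lemma \ref{lem:paths} provides $k_*\perp\HH_t$ with $\tilde k_*'=\kappa\one_{[t,T]}$. Let $\tilde k$ be constant on $[t,\infty)$ and test the equation against $F=\EE(k+k_*)$. The two terms containing $Z$ cancel. So $s\mapsto E[FY_s]$ is absolutely continuous on $[t,T]$, with derivative $-E[F\one_{\{s<\tau\}}(\mu(s)Y_s+g_s^0)]$. Since
\[
\iota(s\wedge\tau)Y_s=\iota(s)Y_s-(\iota(s)-\iota(s\wedge\tau))\xi,
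\]
the derivative of $E[F\iota(s\wedge\tau)Y_s]$ is $-\iota(s)E[F\one_{\{s<\tau\}}g^0_s]$. Integrating over $[t,T]$ gives
\[
E[\iota(t)Y_t\one_{\{t<\tau\}}\EE(k)]=E\Big[\one_{\{t<\tau\}}\Big(\iota(\tau)\xi+\int_t^\tau\iota(s)g^0_s\,ds\Big)\EE(k+k_*)\Big].
\]
So \eqref{eq:hyp} holds for the boundary function $\iota h$, with $\delta_*=\tilde k_*$ and $M=\sup|\iota g^0|$. By Lemma \ref{lem:pin} and the proof of Theorem \ref{thm:exit}, $\iota h$ is a Lipschitz function of time alone. Hence so is $h$.
\end{proof}

\section{Examples}
\begin{example}[Gambler's ruin and double barriers]\label{ex:ruin}
Let $\tau$ be the exit time from $(-1,1)$, and let $g=0$ and $\xi=B_\tau$. For Brownian motion the solution is $Y_t=B_{t\wedge\tau}$, $Z_t=\one_{\{t<\tau\}}$. For $H>\frac12$, Theorem \ref{thm:exit} shows that there is no solution.

By \eqref{eq:tail}, $\tau$ has an exponential moment. So these data meet the conditions that \cite[Theorem 4.1]{Ha} puts on the driver and the terminal value, with forward process $\int_0^t\sigma\,dB$ and $\sigma=1$. That theorem also takes over from \cite{HP} the condition
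\[
\inf_{0<s\le T}\frac1{\sigma_s}\int_0^s\phi(s,r)\sigma_r\,dr>0.
\]
This fails for every continuous non-vanishing $\sigma$, since the ratio is $O(s^{2H-1})$ near $0$. For deterministic horizons the condition was removed in \cite{MN}. The example shows that for random horizons the existence statement is false without it.

Similarly, let $T<\infty$, and let $\varphi\ne0$ be continuous on $[a,b]$ with $\varphi(a)=\varphi(b)=0$. The double knock-out claim $\varphi(B_T)\one_{\{a<B<b\text{ on }[0,T]\}}$ is not attainable with any bounded driver, nor with any driver as in Corollary \ref{cor:linear}. This is so although the corresponding Dirichlet problem for $u_t+Ht^{2H-1}u_{xx}=0$ is well posed.
\end{example}

The last two examples use the formula
\begin{align}\label{eq:trace}
\int_0^tZ_s\,dB_s=\int_0^tZ_s\circ dB_s-\int_0^tD_s^\phi Z_s\,ds
\end{align}
for smooth cylindrical integrands, where $\circ$ denotes the pathwise integral \cite{DHP,Nu}. Let $\vartheta_n$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1/n,\infty)$.

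\begin{example}[Continuity cannot be dropped from Theorem \ref{thm:stop}(c)]
Let $\tau=\varphi(B_1)$, where $\varphi:\RR\to(1,2)$ is smooth with bounded derivatives and $\varphi'>0$. Apply \eqref{eq:trace} to $\vartheta_n(\tau-s)$ and let $n\to\infty$. Since the integral is closed,
\[
\int_0^t\one_{\{s<\tau\}}dB_s=B_{t\wedge\tau}-\one_{\{\tau\le t\}}\,H\varphi'(B_1)\big(\tau^{2H-1}-(\tau-1)^{2H-1}\big).
\]
The integral exists for all $t$, but it jumps at $\tau$.
\end{example}

\begin{example}[Switching in both directions is possible]
Fix $0<r_1<r_2<1$. For $s\ge1$ put
\[
\omega(s)=\frac{\partial_sR(s,r_2)}{\partial_sR(s,r_1)},\qquad X_s=\omega(s)B_{r_1}-B_{r_2},
\]
so that $D_s^\phi X_s=0$. The function $\omega$ is analytic, and it is not constant by Lemma \ref{lem:riesz}. Hence the variation of $\vartheta_n(X_s)$ on $[1,t]$ has a deterministic bound independent of $n$. Passing to the limit in \eqref{eq:trace} gives
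\[
\int_1^t\one_{\{X_s>0\}}\,dB_s=\int_1^t\one_{\{X_s>0\}}\circ dB_s.
\]
This process is continuous, although its adapted integrand jumps between $0$ and $1$ at random times. So the obstruction in Theorem \ref{thm:stop} is not the random jump of the integrand as such. It arises because $\one_{\{s<\tau\}}$ only ever jumps downwards.
\end{example}

\end{document}
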